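# PARALLEL SPEED-UP FOR A SYSTEM OF GENERALIZED EXTENDED VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much parallel computation can save in solving the cyclic system of three variational inequalities of Thakur and Varghese. We consider deterministic algorithms in an infinite-dimensional Hilbert space. Cost is measured at high accuracy, in the worst case over the class of data defined by the Lipschitz estimates in their convergence proof, with loop gain $q<1$. With unit relaxations, their parallel projection algorithm uses the least possible number of rounds, each consisting of six evaluations. We construct an algorithm that makes one evaluation at a time and needs at most $1+20\sqrt{1-q^2}$ evaluations for each such round. Thus the speed-up available from any number of processors tends to one as $q\to1$, uniformly in the other constants. When the Lipschitz constants of the mappings $I-g_i$ are fixed in $(0,1)$, the speed-up exceeds one by a quantity of exact order $1-q$. The speed-up also tends to one for additive Lipschitz systems on any fixed strongly connected weighted graph, as the contraction factor tends to one.

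**Keywords:** system of variational inequalities, parallel projection algorithm, oracle complexity, speed-up, Lipschitz continuous mapping.

**2020 AMS Subject Classification:** 47J25, 47H09, 65Y05, 90C33, 90C60.

## 1. Introduction

Systems of variational inequalities are usually solved by rewriting them as fixed point equations involving the metric projection. Verma [17] treated two relaxed cocoercive inequalities in this way, and Shang et al. [14] and Cho and Qin [5] treated three. Their methods update the unknowns one after another. Yang et al. [19] proposed simultaneous updates. Thakur and Varghese [16] gave a parallel projection algorithm for three inequalities involving nine mappings, and recommended it because it can run on three processors.

This leaves a basic question open: *how much faster are three processors than the best possible use of one?* Comparisons of the Jacobi and Gauss–Seidel iterations, as in Bertsekas and Tsitsiklis [3], concern two particular methods. Nemirovski [9] proved limits on parallel speed-up in nonsmooth convex optimization, and Park and Ryu [11] found the exact complexity of the fixed point problem for one contraction. In those problems each evaluation involves the whole operator. Here it involves only one of six parts, so a gain by a constant factor would be expected.

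The closest work on evaluating the parts separately concerns finite sums and block methods. Defazio et al. [6] use stored values and random sampling. Mokhtari et al. [8], Song and Diakonikolas [15] and Wei et al. [18] use deterministic cyclic orders. Lan [7] evaluates the two parts of a convex problem at different frequencies, each optimal up to a constant factor. Since the speed-up in our problem lies between one and six, the question requires sharp leading constants.

We answer it for deterministic algorithms at high accuracy, in infinite dimension, over the Lipschitz class (3) below. Parallel computation always helps, but its advantage disappears as the loop gain $q$ approaches one. In that limit a single processor needs only as many *evaluations* as the best parallel method needs *rounds* (Theorem 6). For equal constants $a_i$, the full factor three is recovered in the opposite limit $q\to0$ (Corollary 7).

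The main new ingredient is Algorithm 2. It maintains a quadratic inequality satisfied by the solution, an idea familiar from set-membership estimation [13] and geometric descent [4]. Combining operator inequalities with nonnegative weights is also standard in performance estimation [12]. Our contribution is a choice of weights and of the order of evaluations that loses nothing to first order. The lower bounds adapt the classical resisting oracle [10, 11] and the use of orthogonal sums of hard problems [1].

## 2. Preliminaries

Let $K$ be a nonempty closed convex subset of a real Hilbert space $H$. Let $T_i,g_i,h_i:H\to H$ and $\rho_i>0$ for $i=1,2,3$, with indices read modulo 3. We seek $x^*=(x_1^*,x_2^*,x_3^*)\in H^3$ such that $g_i(x_i^*)\in K$ and

$$\langle \rho_iT_i(x_{i+1}^*)+g_i(x_i^*)-h_i(x_{i+1}^*),\,y-g_i(x_i^*)\rangle\ge0,\qquad \forall\,y\in K,\quad i=1,2,3. \tag{1}$$

In [16] the mappings $T_i$ have three arguments. Taking $x=x'$ in [16, Definition 2(viii)] shows that they depend only on the first, so we omit the others. See [2] for a discussion of this kind of definition.

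Put $A_i=I-g_i$ and $B_i=P_K(h_i-\rho_iT_i)$. By the characterization of the metric projection, (1) is equivalent to

$$x_i^*=A_i(x_i^*)+B_i(x_{i+1}^*),\qquad i=1,2,3, \tag{2}$$

which is system (5) of [16]. Throughout Sections 2–4 we fix $a_i\in(0,1)$ and $b_i>0$ and assume

$$\operatorname{Lip}(I-g_i)\le a_i,\qquad \operatorname{Lip}(h_i-\rho_iT_i)\le b_i,\qquad q:=\prod_{i=1}^3\frac{b_i}{1-a_i}<1. \tag{3}$$

We call $q$ the *loop gain*. The proof of [16, Theorem 4] uses relaxed cocoercivity only to obtain such Lipschitz bounds. In the notation of that paper,

$$(a_1,a_2,a_3)=(\theta_3,\theta_6,\theta_9),\qquad (b_1,b_2,b_3)=(\theta_1+\theta_2,\ \theta_4+\theta_5,\ \theta_7+\theta_8).$$

When these numbers are positive, conditions (ii) and (iii) of that theorem force $q<1$.

**Lemma 1.** *There is a unique $r\in(\max_i a_i,1)$ with $\prod_i(r-a_i)=\prod_i b_i$, and there are $v_i>0$ with $a_iv_i+b_iv_{i+1}=rv_i$. The right side of (2) defines an $r$-contraction of $H^3$ for the norm $\|x\|_v=\max_i\|x_i\|/v_i$. In particular, (1) has a unique solution.*

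**Proof.** On $[\max_i a_i,1]$ the product $\prod_i(r-a_i)$ increases strictly from $0$ to $q^{-1}\prod_i b_i$. This determines $r$ and makes the relations $v_{i+1}=(r-a_i)v_i/b_i$ consistent. The contraction estimate follows from (3), since $P_K$ is nonexpansive. □

**Definition 2.** *An evaluation returns, for one index $i$ and one point $x\in H$, either $g_i(x)$ or the pair $(h_i(x),T_i(x))$. An algorithm is deterministic, knows $K,\rho_i,a_i,b_i$, and works in rounds. In each round it requests finitely many evaluations, chosen using the answers from earlier rounds. All other computations are free.*

*For $0<\varepsilon<1$, an algorithm has accuracy $\varepsilon$ if, after a fixed number of rounds, it returns $\hat x$ with $\|\hat x-x^*\|_v\le\varepsilon$ for every $K$ and all data satisfying (3) and $\|x^*\|_v\le1$. Let $N_p(\varepsilon)$ be the least number of rounds of such an algorithm with at most $p$ evaluations per round, where $1\le p\le\infty$. Put*

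$$\Gamma_p=\limsup_{\varepsilon\to0}\frac{N_p(\varepsilon)}{\ln(1/\varepsilon)},\qquad S=\frac{\Gamma_1}{\Gamma_\infty}.$$

Since $\Gamma_\infty\le\Gamma_p\le\Gamma_1$, the *speed-up* $S$ bounds the gain from any number of processors. We shall also use

$$\kappa_i=\frac1{1-a_i},\qquad \kappa=\sum_{i=1}^3\kappa_i,\qquad r_i=\frac{a_i}{1-(1-a_i)q},\qquad \Lambda=\frac3{\ln(1/q)}+\sum_{i=1}^3\frac1{\ln(1/r_i)}. \tag{4}$$

## 3. Algorithm

With all relaxation parameters equal to one, the parallel method of [16] reads as follows.

**Algorithm 1.** *Given $x^0\in H^3$, put*

$$x_i^{n+1}=x_i^n-g_i(x_i^n)+P_K\big[h_i(x_{i+1}^n)-\rho_iT_i(x_{i+1}^n)\big],\qquad i=1,2,3.$$

Each iteration is one round of six evaluations. By Lemma 1,

$$\|x^n-x^*\|_v\le r^n\|x^0-x^*\|_v. \tag{5}$$

The sequential method stores, for each $i$, an estimate $x_i$ of $x_i^*$, an estimate $u_i$ of $g_i(x_i^*)$, and two weights $p_i,s_i>0$. The weights determine the numbers

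$$L_i=a_i^2p_i+b_{i-1}^2s_{i-1},\qquad t_i=\frac{p_is_i}{p_i+s_i}-L_i. \tag{6}$$

There are two kinds of steps. Each has an increment $\lambda>0$ and uses one evaluation.

A *$g$-step at $i$* replaces $p_i$ by $p_i+\lambda$, recomputes (6), and then sets

$$\zeta=u_i-g_i(x_i),\qquad (x_i,u_i)\leftarrow(x_i,u_i)+\frac{\lambda}{(p_i+s_i)t_i}\,\big(s_i\zeta,\ L_i\zeta\big). \tag{7}$$

A *projection step at $i$* replaces $s_i$ by $s_i+\lambda$, recomputes (6), and then sets

$$\zeta=B_i(x_{i+1})-u_i,\qquad (x_i,u_i)\leftarrow(x_i,u_i)+\frac{\lambda}{(p_i+s_i)t_i}\,\big(p_i\zeta,\ (p_i-L_i)\zeta\big). \tag{8}$$

**Algorithm 2.** *Fix $\omega\in(0,1)$, $\eta\in[0,1)$ and $d_1,d_2,d_3>0$. Given $x^0\in H^3$, start from $x_i=x_i^0$, $u_i=g_i(x_i^0)$ and*

$$s_1=1,\qquad s_i=\frac{b_{i-1}^2s_{i-1}}{(1-a_i)^2(1-\eta)}\quad(i=2,3),\qquad p_i=\frac{1-a_i}{a_i}\,s_i\quad(i=1,2,3).$$

*A cycle visits $i=3,2,1$ in this order. At the visit to $i$:*

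*(a) make one projection step at $i$ with $\lambda=(\omega^{-2}-1)s_i$;*

*(b) while $a_ip_i<(1-a_i)s_i$, make a $g$-step at $i$ with $\lambda=d_ip_i$.*

*Let $x^n$ be the value of $(x_1,x_2,x_3)$ after $n$ cycles.*

The coefficients and the order of the steps do not depend on the evaluated values, so they can be computed in advance.

Formulas (7) and (8) come from completing a square. For a symmetric $k\times k$ matrix $Q$, a vector $c\in\mathbb R^k$ and $Z\in H^k$, write $Q[Z]=\sum_{j,l}Q_{jl}\langle Z_j,Z_l\rangle$ and $c\cdot Z=\sum_jc_jZ_j$.

**Lemma 3.** *Let $Q$ be positive semidefinite, let $\lambda>0$, and suppose that $Q'=Q+\lambda cc^{\mathsf T}$ is invertible. Then, for all $Z\in H^k$ and $\zeta\in H$,*

$$Q'\big[Z+\lambda(Q'^{-1}c)\zeta\big]\le Q[Z]+\lambda\|c\cdot Z+\zeta\|^2.$$

**Proof.** Expansion shows that the right side minus the left side equals $\lambda(1-\lambda c^{\mathsf T}Q'^{-1}c)\|\zeta\|^2$, which does not depend on $Z$. For $Z=-\lambda(Q'^{-1}c)\zeta$ the left side vanishes and the right side is nonnegative. □

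## 4. Main results

**Theorem 4.** *Let $H$ be any real Hilbert space and assume (3). Suppose that the parameters of Algorithm 2 satisfy:*

*(i) $q^2\le\omega^2(1-\eta)^3$;*

*(ii) $a_id_i\le(1-a_i)(1-\omega^2)$ for each $i$;*

*(iii) for each $i$, either $a_id_i^2\le\eta$, or $\omega^{-2}$ is an integer power of $1+d_i$.*

*Then the algorithm is well defined and*

$$\|x^n-x^*\|_v\le C\omega^n\|x^0-x^*\|_v,$$

*where $C$ depends only on $a_i,b_i,\omega,\eta$. The first $n$ cycles contain $n$ projection steps and $\lceil 2n\ln(1/\omega)/\ln(1+d_i)\rceil$ $g$-steps at each $i$. Consequently,*

$$\Gamma_1\le\frac3{\ln(1/\omega)}+\sum_{i=1}^3\frac2{\ln(1+d_i)}. \tag{9}$$

**Proof.** *Step 1: a nonincreasing quantity.* Put $X_i=x_i-x_i^*$ and $U_i=u_i-g_i(x_i^*)$. Define $E=E_1+E_2+E_3$, where

$$\begin{aligned}E_i&=p_i\|X_i-U_i\|^2+s_i\|U_i\|^2-L_i\|X_i\|^2\\&=t_i\|X_i\|^2+(p_i+s_i)\Big\|U_i-\frac{p_i}{p_i+s_i}X_i\Big\|^2.\end{aligned} \tag{10}$$

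Thus $E_i=Q_i[(X_i,U_i)]$, where

$$Q_i=\begin{pmatrix}p_i-L_i&-p_i\\-p_i&p_i+s_i\end{pmatrix},\qquad Q_i^{-1}=\frac1{(p_i+s_i)t_i}\begin{pmatrix}p_i+s_i&p_i\\p_i&p_i-L_i\end{pmatrix}\quad\text{if }t_i>0. \tag{11}$$

Call a step at $i$ *admissible* if, just before it, $t_1,t_2,t_3\ge0$ and

$$\lambda a_i^2\le t_i\ \text{ for a $g$-step},\qquad \lambda b_i^2\le t_{i+1}\ \text{ for a projection step}.$$

The function $ps/(p+s)$ is strictly increasing in each variable. Hence, after an admissible step at $i$, all $t_j$ are nonnegative and $t_i>0$. In particular, the step is well defined. We claim that it does not increase $E$. Primes will denote values after the step.

For a $g$-step, $X_i-U_i+\zeta=A_i(x_i)-A_i(x_i^*)$, which has norm at most $a_i\|X_i\|$. By (10), the quadratic form $E_i-\lambda a_i^2\|X_i\|^2$ is positive semidefinite. Apply Lemma 3 to this form with $c=(1,-1)$. The resulting matrix is $Q_i'$, and by (11) the resulting displacement is the one in (7). Therefore

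$$E_i'\le E_i-\lambda a_i^2\|X_i\|^2+\lambda\|X_i-U_i+\zeta\|^2\le E_i.$$

The other two terms of $E$ do not change.

For a projection step, $U_i+\zeta=B_i(x_{i+1})-B_i(x_{i+1}^*)$. Lemma 3, applied to $Q_i$ with $c=(0,1)$, gives the displacement in (8) and

$$E_i'\le E_i+\lambda\|U_i+\zeta\|^2\le E_i+\lambda b_i^2\|X_{i+1}\|^2.$$

The step also increases $L_{i+1}$ by $\lambda b_i^2$, so $E_{i+1}'=E_{i+1}-\lambda b_i^2\|X_{i+1}\|^2$. The remaining term does not change, and the claim follows.

*Step 2: every step is admissible.* Put

$$\sigma_i=(1-a_i)^2s_i,\qquad z_i=\frac{a_ip_i}{(1-a_i)s_i},\qquad \mu_i=\frac{b_{i-1}^2s_{i-1}}{\sigma_i}.$$

Then $\mu_1\mu_2\mu_3=q^2$, and substitution in (6) gives

$$\frac{t_i}{\sigma_i}=1-\mu_i-\ell_i(z_i),\qquad \ell_i(z)=\frac{a_i(1-z)^2}{a_i+(1-a_i)z}. \tag{12}$$

We show by induction that, just before a visit to $i$,

$$1\le z_j<1+d_j,\quad \ell_j(z_j)\le\eta,\quad \mu_j\le1-\eta\quad(j=1,2,3),\qquad \mu_{i+1}\le\omega^2(1-\eta). \tag{13}$$

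By (12), these conditions imply that all $t_j\ge0$. Initially $z_j=1$ and $\mu_2=\mu_3=1-\eta$, while $\mu_1\le\omega^2(1-\eta)$ by (i). So (13) holds for $i=3$.

The projection step at $i$ multiplies $z_i$ and $\mu_i$ by $\omega^2$ and divides $\mu_{i+1}$ by $\omega^2$. Afterwards $\mu_{i+1}\le1-\eta$, so $t_{i+1}-\lambda b_i^2=t_{i+1}'\ge0$. The step is therefore admissible, and it leaves $\mu_i\le\omega^2(1-\eta)$ and $z_i\ge\omega^2$.

The $g$-steps are made while $z_i<1$. Each multiplies $z_i$ by $1+d_i$ and changes no $\mu_j$. For $\omega^2\le z_i<1$, (12) gives

$$\frac{t_i}{\sigma_i}\ge1-\omega^2-(1-z_i)^2=(1-\omega^2)z_i+(1-z_i)(z_i-\omega^2)\ge(1-\omega^2)z_i.$$

Using (ii), we obtain

$$\lambda a_i^2=d_ia_i^2p_i=\frac{a_id_i}{1-a_i}\,\sigma_iz_i\le(1-\omega^2)\sigma_iz_i\le t_i.$$

Hence the $g$-steps are admissible.

At the end of the visit, $1\le z_i<1+d_i$. In the first case of (iii), $\ell_i(z_i)\le a_id_i^2\le\eta$. In the second case $z_i$ is always an integer power of $1+d_i$, so $z_i=1$ and $\ell_i(z_i)=0$. Thus (13) holds for the next visit, which is to $i-1$.

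*Step 3: the error and the cost.* Let a superscript $0$ denote initial values. Since $\|X_j^0-U_j^0\|\le a_j\|X_j^0\|$, we have $\|U_j^0\|\le2\|X_j^0\|$ and $E^0\le4\sum_js_j^0\|X_j^0\|^2$.

At the end of the $n$th visit to $i$ we have $x_i=x_i^n$ and $\sigma_i=\omega^{-2n}\sigma_i^0$, and (12) gives $t_i\ge(1-\eta)(1-\omega^2)\sigma_i$. All $E_j$ are nonnegative, so

$$(1-\eta)(1-\omega^2)\sigma_i^0\,\omega^{-2n}\|x_i^n-x_i^*\|^2\le E\le4\sum_js_j^0\|x_j^0-x_j^*\|^2.$$

This is the error bound. If $k$ is the number of $g$-steps made at $i$ so far, then $z_i=(1+d_i)^k\omega^{2n}\in[1,1+d_i)$, which gives the stated count. Taking $x^0=0$ yields (9). □

The next theorem gives lower bounds. Part (a) is the standard shift argument. Part (b) bounds all six evaluation counts on a single problem.

**Theorem 5.** *Let $H$ be infinite-dimensional and $0<\varepsilon<1$.*

*(a) $N_\infty(\varepsilon)=\lceil\ln\varepsilon/\ln r\rceil$. Thus Algorithm 1 uses the least possible number of rounds, and $\Gamma_\infty=1/\ln(1/r)$.*

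*(b) For every algorithm of accuracy $\varepsilon$ there are data satisfying (3), with $K=H$ and $\|x^*\|_v\le1$, on which it evaluates each $g_i$ and each pair $(h_i,T_i)$ at least*

$$\frac{\ln\big(1/(\sqrt6\,\varepsilon)\big)}{\ln(1/r_i)}\qquad\text{and}\qquad\frac{\ln\big(1/(\sqrt6\,\varepsilon)\big)}{\ln(1/q)}$$

*times, respectively. In particular, $\Gamma_1\ge\Lambda$.*

**Proof.** We prescribe $A_i$ and $B_i$, and take $K=H$, $g_i=I-A_i$, $h_i=I$ and $T_i=(I-B_i)/\rho_i$. An evaluation is then equivalent to one value of $A_i$ or $B_i$.

For an orthonormal sequence $(e_k)_{k\ge0}$, let $V$ be the linear isometry that maps $e_k$ to $e_{k+1}$ and fixes the orthogonal complement of the sequence. For $0<\tau<1$ put $\xi(\tau)=\sqrt{1-\tau^2}\sum_{k\ge0}\tau^ke_k$. This unit vector satisfies

$$\xi(\tau)=\tau V\xi(\tau)+\sqrt{1-\tau^2}\,e_0, \tag{14}$$

and its component in the closed span of $\{e_k:k\ge n\}$ has norm $\tau^n$. Moreover,

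$$Vx=x+\sum_{k=0}^{n-2}\langle x,e_k\rangle(e_{k+1}-e_k)\qquad\text{if }x\perp e_k\text{ for all }k\ge n-1. \tag{15}$$

(a) Take $A_i=a_iV$ and $B_i(x)=b_iVx+v_i\sqrt{1-r^2}\,e_0$. By (14) and Lemma 1, $x_i^*=v_i\xi(r)$, so $\|x^*\|_v=1$.

Choose the sequence while the algorithm runs. Once the requests of round $n$ are known, choose $e_{n-1}$ orthogonal to the earlier $e_k$ and to all points requested so far. By (15), the answers are determined and remain valid after later choices. After the last round $N$, choose the $e_k$ with $k\ge N$ orthogonal to all requested points and to the three components of the output. Then $\|\hat x-x^*\|_v\ge r^N$. Together with (5), this proves (a).

(b) Label the six mappings $A_i,B_i$ as $F_c$, and put

$$(l_c,r_c,o(c))=(a_i,r_i,i)\ \text{ if }F_c=A_i,\qquad (l_c,r_c,o(c))=(b_i,q,i+1)\ \text{ if }F_c=B_i.$$

Let $(a_j^c,b_j^c)_j$ be the list $(a_j,b_j)_j$ with the single entry $l_c$ replaced by $l_c/r_c$. Since $1-a_i/r_i=(1-a_i)q$, each modified list has $a_j^c<1$ and loop gain one. Hence there are positive numbers $w_j^c$ with

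$$w_j^c=a_j^cw_j^c+b_j^cw_{j+1}^c,\qquad \max_j w_j^c/v_j=1/\sqrt6. \tag{16}$$

Take six mutually orthogonal orthonormal sequences $(e_k^c)_k$, with corresponding isometries $V_c$ and vectors $\xi_c=\xi(r_c)$. Define

$$F_c(x)=l_c\Big(V_cx+r_c^{-1}\sqrt{1-r_c^2}\;w_{o(c)}^c\,e_0^c\Big),\qquad x_j^*=\sum_cw_j^c\,\xi_c.$$

Then $F_c$ is $l_c$-Lipschitz, and (14) gives

$$F_c(x_{o(c)}^*)=\frac{l_c}{r_c}\,w_{o(c)}^c\,\xi_c+l_c\sum_{c'\ne c}w_{o(c)}^{c'}\,\xi_{c'}.$$

By (16), $x^*$ solves (2) and $\|x^*\|_v\le1$.

Answer the requests one at a time. At the $n$th request for $F_c$, choose $e_{n-1}^c$ orthogonal to all vectors already chosen and all points requested so far. Again (15) determines the answer. At the end, choose the remaining vectors orthogonal to all requested points and to the components of the output. If $F_c$ was evaluated $n_c$ times, an index attaining the maximum in (16) gives

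$$\varepsilon\ge\|\hat x-x^*\|_v\ge r_c^{\,n_c}/\sqrt6.$$

This holds for all six values of $c$, which proves (b). □

We can now estimate the speed-up.

**Theorem 6.** *Let $H$ be infinite-dimensional. For the class (3), put $\delta=1-q^2$. Then*

$$\Gamma_\infty<\Lambda\le\Gamma_1\le2\Lambda \tag{17}$$

*and*

$$1<S\le1+20\min\Big\{\sqrt\delta,\ \frac{\delta}{\min_ia_i}\Big\}. \tag{18}$$

**Proof.** Put $\tau=1/\Lambda$ and $\tau_i=\ln(1/r_i)$, so that $0<\tau<\tau_i$. The function

$$f_i(y)=\ln\frac{1-a_ie^y}{1-a_i}$$

is strictly concave on $[0,\tau_i]$, with $f_i(0)=0$ and $f_i(\tau_i)=\ln q$. Hence

$$\sum_if_i(\tau)>\tau\ln q\sum_i\frac1{\tau_i}=\ln q+3\tau.$$

Equivalently, $\prod_i(e^{-\tau}-a_i)>\prod_ib_i$, and all factors on the left are positive. Thus $r<e^{-\tau}$, that is, $\Gamma_\infty<\Lambda$. Theorem 5 gives $\Lambda\le\Gamma_1$.

For the last inequality of (17), take

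$$\eta=0,\qquad\omega=q,\qquad k_i=\Big\lceil\frac{2\ln(1/q)}{\ln(1/r_i)}\Big\rceil,\qquad d_i=q^{-2/k_i}-1.$$

Then $d_i\le1/r_i-1=(1-a_i)(1-q)/a_i$, so Theorem 4 applies. It gives $\Gamma_1\le(3+\sum_ik_i)/\ln(1/q)\le2\Lambda$.

It remains to prove the upper bound in (18). Let $\theta$ be the minimum appearing there, and note that $\delta\le\theta$. Running Algorithm 1 on one processor gives $S\le6$, which suffices if $\theta>1/4$. Assume $\theta\le1/4$ and take

$$\eta=\theta\delta,\qquad \omega^2=q^2+3\eta=1-(1-3\theta)\delta,\qquad d_i=\min\Big\{\frac{(1-a_i)(1-\omega^2)}{a_i},\ \sqrt{\frac\eta{a_i}}\Big\}.$$

Conditions (ii) and (iii) of Theorem 4 hold by construction. Condition (i) holds because $\omega^2(1-\eta)^3\ge\omega^2-3\eta=q^2$.

Suppose that the second entry in the definition of $d_i$ is strictly smaller than the first. Then $\eta/a_i<\delta^2/a_i^2$, so $a_i<\delta/\theta$. This excludes $\theta=\delta/\min_ja_j$. Hence $\theta=\sqrt\delta$ and $a_i<\theta$, which give $1/d_i<1/\sqrt\delta=\theta/\delta$. In all cases, therefore,

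$$\frac1{d_i}\le\frac{\kappa_i-1}{1-\omega^2}+\frac\theta\delta.$$

Insert this in (9), using $2\ln(1/\omega)\ge1-\omega^2$ and $2/\ln(1+d)\le2/d+1$. Since $\kappa>3$ and $\delta\le\theta\le1/4$,

$$\Gamma_1\le\frac{2\kappa}{(1-3\theta)\delta}+\frac{6\theta}\delta+3\le\frac{2\kappa}\delta\Big(\frac1{1-3\theta}+\frac{3\theta}2\Big)\le\frac{2\kappa}\delta\Big(1+\frac{27}2\theta\Big). \tag{19}$$

On the other hand, Bernoulli's inequality gives

$$q=\prod_i\big(1-\kappa_i(1-r)\big)\le r^\kappa. \tag{20}$$

Since $2\ln(1/q)\le\delta/(1-\delta)$, it follows that

$$\Gamma_\infty\ge\frac{\kappa}{\ln(1/q)}\ge\frac{2\kappa}{\delta}(1-\theta).$$

Together with (19), this gives $S\le(1+\frac{27}2\theta)/(1-\theta)\le1+20\theta$. □

The two limiting regimes are as follows.

**Corollary 7.** *Let $H$ be infinite-dimensional. Fix $a_1,a_2,a_3\in(0,1)$ and let the $b_i$ vary.*

*(a) As $q\to1$, both $\Gamma_1$ and $\Gamma_\infty$ equal $\kappa/\ln(1/q)+O(1)$, and*

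$$\liminf_{q\to1}(\Gamma_1-\Gamma_\infty)\ge\frac12+\frac{\kappa_1\kappa_2+\kappa_2\kappa_3+\kappa_3\kappa_1}{\kappa}.$$

*Thus $S-1$ has exact order $1-q$.*

*(b) As $q\to0$, we have $S\to\sum_i\ln(\max_ja_j)/\ln a_i$. This limit is three when $a_1=a_2=a_3$.*

**Proof.** (a) Taylor expansion in (4) and in the equality in (20) gives

$$\Lambda=\frac\kappa{\ln(1/q)}+\frac\kappa2+o(1),\qquad \Gamma_\infty=\frac\kappa{\ln(1/q)}+\frac{\sum_i\kappa_i^2}{2\kappa}-\frac12+o(1).$$

The lower bound follows from $\Gamma_1\ge\Lambda$. By (18), $\Gamma_1-\Gamma_\infty\le20\delta\,\Gamma_\infty/\min_ia_i=O(1)$.

(b) Here $r\to\max_ja_j$ and $\Lambda\to\sum_i1/\ln(1/a_i)$. It suffices to find an upper bound for $\Gamma_1$ with the same limit as $\Lambda$.

Choose $w_i>0$ with $b_iw_{i+1}/(1-a_i)=q^{1/3}w_i$. Compute the three values $u_i=B_i(x_{i+1})$, and then apply $x_i\leftarrow A_i(x_i)+u_i$ exactly $k_i=\lceil\ln q/(3\ln a_i)\rceil$ times. The new error in block $i$ is at most

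$$a_i^{k_i}\|x_i-x_i^*\|+\frac{b_i}{1-a_i}\|x_{i+1}-x_{i+1}^*\|.$$

So this procedure multiplies $\|x-x^*\|_w$ by at most $2q^{1/3}$. Repeating it gives, for $q<1/8$,

$$\Gamma_1\le\frac{3+\sum_ik_i}{\frac13\ln(1/q)-\ln2},$$

and the right side has the required limit. □

**Remark 8.** The usual sequential iteration does not attain the bound in Corollary 7(a). Update the blocks of Algorithm 1 in the order $3,2,1$, always using the newest values. For $A_i=a_iI$ and $B_i=b_iI$, the convergence factor $\nu$ of a sweep satisfies $\prod_i(\nu-a_i)=\nu^2\prod_ib_i$. For fixed $a_i$ and $q\to1$ this gives $\ln(1/\nu)\sim\ln(1/q)/(\kappa-2)$. That method therefore needs asymptotically $6(1-2/\kappa)>2$ evaluations per round of Algorithm 1, whereas Algorithm 2 needs one.

## 5. Algorithms for general systems

The loss of the parallel advantage is not special to a cycle. Consider a finite strongly connected directed graph with at least one edge, allowing loops and multiple edges. Write $o(c)$ for the origin of an edge $c$, and $\mathrm{In}(j)$ and $\mathrm{Out}(j)$ for the edges entering and leaving a node $j$. Fix weights $P_c>0$ with $\sum_{c\in\mathrm{In}(j)}P_c=1$ for each $j$. For $0<r<1$ consider

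$$x_j^*=\sum_{c\in\mathrm{In}(j)}F_c(x_{o(c)}^*),\qquad F_c:H\to H,\quad\operatorname{Lip}(F_c)\le rP_c. \tag{21}$$

Any additive system whose matrix of Lipschitz constants is irreducible with spectral radius $r$ takes this form after the unknowns are divided by the entries of a Perron vector. Define $\Gamma_p$ as in Definition 2, using the norm $\max_j\|x_j\|$ and counting one value of one $F_c$ as an evaluation.

**Theorem 9.** *Let $H$ be infinite-dimensional. There is a constant $C$, depending only on the graph and the weights $P_c$, such that for all $r\in(0,1)$ the class (21) satisfies*

$$\Gamma_\infty=\frac1{\ln(1/r)},\qquad \Gamma_\infty\le\Gamma_1\le\Gamma_\infty+C.$$

**Proof.** The right side of (21) is an $r$-contraction. The proof of Theorem 5(a), with $F_c(x)=P_c(rVx+\sqrt{1-r^2}\,e_0)$, then gives the value of $\Gamma_\infty$. Also, $\Gamma_1$ is at most $\Gamma_\infty$ times the number of edges. So it suffices to treat small $\gamma=1-r^2$. All implied constants below depend only on the graph and the $P_c$.

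*Step 1: the order of evaluations.* By the Perron–Frobenius theorem there is a positive probability vector $(\pi_j)$ such that the numbers $f_c=\pi_jP_c$, $c\in\mathrm{In}(j)$, satisfy

$$\sum_{c\in\mathrm{In}(j)}f_c=\sum_{c\in\mathrm{Out}(j)}f_c=\pi_j.$$

We construct a walk $c_1,c_2,\dots$ from node 1 whose first $n$ steps use each edge $c$ a number of times $n_c(n)=nf_c+O(1)$.

Let $\chi_0$ be the vector of edge counts of a nonempty closed walk through all nodes. For small $\alpha>0$, the vector $f-\alpha\chi_0$ is a nonnegative circulation. It therefore equals $\sum_k\alpha_k\chi_k$, where $\alpha_k\ge0$ and each $\chi_k$ counts the edges of a directed cycle. For a positive integer $R\ge\sum_k\alpha_k/\alpha$,

$$f=\Big(\alpha-\frac1R\sum_k\alpha_k\Big)\chi_0+\sum_k\frac{\alpha_k}R(\chi_0+R\chi_k).$$

Thus $f$ is a combination, with coefficients $\beta_k>0$, of the count vectors of finitely many closed walks $W_k$ based at node 1. Traverse $W_k$ once at each of the times $1/\beta_k,2/\beta_k,\dots$, breaking ties arbitrarily. Up to time $t$ the edge counts are $tf+O(1)$ and the length is $t+O(1)$. This gives the required walk.

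*Step 2: the weights.* Since the graph is connected, there are real numbers $\varphi_c$ with

$$\sum_{c\in\mathrm{Out}(j)}\varphi_c-\sum_{c\in\mathrm{In}(j)}\varphi_c=\pi_j-\mathbf 1_{\{j=1\}}.$$

For $0<\tau\le\gamma$ put

$$D_c(n)=\frac{f_c}{P_c^2}\exp\Big(\tau\,\frac{n_c(n)+\varphi_c}{f_c}\Big),$$

$$L_j(n)=r^2\sum_{c\in\mathrm{Out}(j)}P_c^2D_c(n),\qquad M_j(n)=\Big(\sum_{c\in\mathrm{In}(j)}\frac1{D_c(n)}\Big)^{-1}.$$

Because $n_c(n)-nf_c$ is bounded, Taylor expansion gives, uniformly in $n\ge1$,

$$\begin{aligned}e^{-\tau n}L_j(n)&=(1-\gamma)\pi_j+\tau\sum_{c\in\mathrm{Out}(j)}\big(n_c(n)+\varphi_c-nf_c\big)+O(\gamma^2),\\ e^{-\tau n}M_j(n-1)&=\pi_j+\tau\sum_{c\in\mathrm{In}(j)}\big(n_c(n-1)+\varphi_c-nf_c\big)+O(\gamma^2).\end{aligned}$$

The number of departures from $j$ in the first $n$ steps equals the number of arrivals at $j$ in the first $n-1$ steps, plus $\mathbf 1_{\{j=1\}}$. Hence the second line minus the first is $(\gamma-\tau)\pi_j+O(\gamma^2)$. Take $\tau=\gamma-C_0\gamma^2$ with a sufficiently large constant $C_0$. For small $\gamma$ we have $\tau>0$ and

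$$M_j(n)-L_j(n)\ge M_j(n-1)-L_j(n)\ge\gamma^2e^{\tau n}\qquad\text{for all }j\text{ and }n\ge1. \tag{22}$$

*Step 3: the iteration.* Let $J$ denote a matrix of ones, and define matrices indexed by $\mathrm{In}(j)$ by

$$Q_j(n)=\operatorname{diag}\big(D_c(n)\big)-L_j(n)J,\qquad \widetilde Q_j(n)=\operatorname{diag}\big(D_c(n-1)\big)-L_j(n)J.$$

The Cauchy–Schwarz inequality gives

$$\sum_{c\in\mathrm{In}(j)}D_c(n)\|Y_c\|^2\ge M_j(n)\Big\|\sum_{c\in\mathrm{In}(j)}Y_c\Big\|^2. \tag{23}$$

By (22) and (23), both matrices are positive definite for $n\ge1$.

Store one vector $y_c$ for each edge, initially $F_c(0)$, and put $x_j=\sum_{c\in\mathrm{In}(j)}y_c$. At step $n$, let $c=c_n$ enter the node $i$, and put

$$\lambda=D_c(n)-D_c(n-1),\qquad \zeta=F_c(x_{o(c)})-y_c.$$

Add $\lambda\,(Q_i(n)^{-1}\mathbf e_c)\,\zeta$ to $(y_{c'})_{c'\in\mathrm{In}(i)}$, where $\mathbf e_c$ is the coordinate vector of $c$.

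Let $Y_c=y_c-F_c(x_{o(c)}^*)$ and $Y^j=(Y_c)_{c\in\mathrm{In}(j)}$. Let $E(n)$ be the value of $\sum_jQ_j(n)[Y^j]$ after step $n$. Just before that step,

$$\sum_j\widetilde Q_j(n)[Y^j]=E(n-1)-\lambda r^2P_c^2\|x_{o(c)}-x_{o(c)}^*\|^2\le E(n-1)-\lambda\|Y_c+\zeta\|^2.$$

We have $Q_i(n)=\widetilde Q_i(n)+\lambda\mathbf e_c\mathbf e_c^{\mathsf T}$, and $Q_j(n)=\widetilde Q_j(n)$ for $j\ne i$. Lemma 3 therefore gives $E(n)\le E(n-1)$. By (22) and (23), after step $n$,

$$\gamma^2e^{\tau n}\sum_j\|x_j-x_j^*\|^2\le E(0).$$

If $\max_j\|x_j^*\|\le1$, then initially $\|Y_c\|\le1$, so $E(0)=O(1)$. Hence

$$\Gamma_1\le\frac2\tau=\frac2\gamma+O(1)=\frac1{\ln(1/r)}+O(1).\qquad\square$$

## 6. Conclusion

For the class (3) in infinite dimension, the parallel projection algorithm with unit relaxations is optimal in the number of rounds among deterministic methods. Nevertheless, as the loop gain tends to one, a single processor attains the same asymptotic rate with one evaluation in place of each round of six. The same loss of parallel advantage occurs for additive systems on any fixed strongly connected weighted graph.

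For intermediate loop gains, (17) determines the sequential cost within a factor of two, and its exact value remains open. The lower bounds concern the whole class (3). They do not exclude faster methods in a fixed finite dimension, for a particular set $K$, or for a subclass with prescribed cocoercivity constants.

## REFERENCES

[1] A. Agarwal, L. Bottou, A lower bound for the optimization of finite sums, Proc. 32nd International Conference on Machine Learning, 2015.

[2] A. Benhadid, New results on projection algorithms for solving systems of general variational inequalities, Applicationes Mathematicae, online first.

[3] D.P. Bertsekas, J.N. Tsitsiklis, Parallel and Distributed Computation: Numerical Methods, Prentice-Hall, 1989.

[4] S. Bubeck, Y.T. Lee, M. Singh, A geometric alternative to Nesterov's accelerated gradient descent, arXiv:1506.08187 (2015).

[5] Y.J. Cho, X. Qin, Systems of generalized nonlinear variational inequalities and its projection methods, Nonlinear Anal. 69 (2008) 4443–4451.

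[6] A. Defazio, F. Bach, S. Lacoste-Julien, SAGA: a fast incremental gradient method with support for non-strongly convex composite objectives, Advances in Neural Information Processing Systems 27, 2014.

[7] G. Lan, Gradient sliding for composite optimization, Math. Program. 159 (2016) 201–235.

[8] A. Mokhtari, M. Gürbüzbalaban, A. Ribeiro, Surpassing gradient descent provably: a cyclic incremental method with linear convergence rate, SIAM J. Optim. 28 (2018) 1420–1447.

[9] A. Nemirovski, On parallel complexity of nonsmooth convex optimization, J. Complexity 10 (1994) 451–463.

[10] A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

[11] J. Park, E.K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, Proc. 39th International Conference on Machine Learning, 2022.

[12] E.K. Ryu, A.B. Taylor, C. Bergeling, P. Giselsson, Operator splitting performance estimation: tight contraction factors and optimal parameter selection, SIAM J. Optim. 30 (2020) 2251–2271.

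[13] F.C. Schweppe, Recursive state estimation: unknown but bounded errors and system inputs, IEEE Trans. Automat. Control 13 (1968) 22–28.

[14] M. Shang, Y. Su, X. Qin, A general projection method for a system of relaxed cocoercive variational inequalities in Hilbert spaces, J. Inequal. Appl. (2007), Article ID 45398.

[15] C. Song, J. Diakonikolas, Cyclic coordinate dual averaging with extrapolation, SIAM J. Optim. 33 (2023) 2935–2961.

[16] B.S. Thakur, S. Varghese, Solvability of a system of generalized extended variational inequalities, Adv. Fixed Point Theory 3 (2013) 629–647.

[17] R.U. Verma, Generalized system for relaxed cocoercive variational inequalities and projection methods, J. Optim. Theory Appl. 121 (2004) 203–210.

[18] Y. Wei, X. Cai, J. Diakonikolas, Adaptive delayed-update cyclic algorithm for variational inequalities, arXiv:2603.29128 (2026).

[19] H. Yang, L. Zhou, Q. Li, A parallel projection method for a system of nonlinear variational inequalities, Appl. Math. Comput. 217 (2010) 1971–1975.
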